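# Finite-Dimensional Predictors for Analytic Systems with Delayed State Measurements: Lie Cascades, Settling Time and Tolerable Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor-based observers for delayed sensors usually store a history of the measured input. This paper determines when finitely many states can replace that history. The plant is a complete real analytic control-affine system satisfying the Lie rank condition. Its state is measured with a known constant delay $D$, and the observer is an ordinary differential equation with scheduled, possibly discontinuous resets. Exact estimation in finite time is shown to be possible if and only if the plant is, in some chart, a cascade of systems with finite-dimensional Lie algebras. The least settling time is then $\ell D$, where $\ell$ is the least number of blocks in such a cascade. For driftless plants with a given input bound, the same condition decides whether observers of one fixed order can converge for every delay. If it fails, each order has a finite delay limit. Beyond that limit, the error on some trajectory keeps returning above a constant that depends only on the plant. Rigid-body kinematics has $\ell=1$ in every dimension. A wheeled robot on a complete analytic surface has $\ell=1$ if the Gauss curvature is constant, and is not such a cascade otherwise.

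## I. INTRODUCTION

A vehicle that navigates by landmarks reads its velocity sensors at once, but learns its pose only after the images have been processed. To know where it is now, it must combine an old pose with the motion performed since. That motion is a function on a time interval, so observers that compensate the delay are normally infinite-dimensional. They contain a transport partial differential equation (PDE), a distributed delay or an input buffer. The question studied here is which plants allow this memory to be removed.

Existing designs address the question from the side of sufficiency. For general nonlinear plants, long delays are handled by chains of predictors whose length grows with the delay [2]–[4]. For invariant systems on Lie groups, a predictor of fixed size works for every delay [5]. These results do not say whether the growth of the chain is unavoidable, or whether a group structure is needed to avoid it.

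In [1], Senejohnny and Namvar adapted the ODE–PDE predictor of [6] to planar pose estimation. Their design uses a commutativity property of the kinematics and has a maximum tolerable delay. Its PDE-free realization retains a distributed delay. In [5] and [7], the transition map is integrated online and delayed copies of it are stored, which removes the restriction on the delay. In [8], inertial data are compressed into finitely many preintegrated quantities, a technique related to group-affine dynamics in [9]. In [10], explicit predictors are obtained for strict-feedforward systems, with integrals over the stored input.

This paper gives a necessary and sufficient condition. We consider complete analytic plants that satisfy the Lie rank condition and whose state is measured with a known constant delay $D$. Observers are finite-dimensional and may have scheduled resets. We define the *depth* $\ell$ of a plant as the least number of blocks, each with a finite-dimensional Lie algebra, into which it can locally be put in cascade. The results are as follows.

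1. The least time after which such an observer can be exact is $\ell D$. If the depth is finite, one order serves for all delays, initial states and inputs. If it is infinite, no finite order gives a finite settling time.
2. For a driftless plant of infinite depth, even asymptotic convergence fails once the product of input bound and delay exceeds a threshold determined by the order.

The admissible class is thus strictly larger than that of systems with a finite-dimensional Lie algebra, and each further block costs exactly one more delay.

Several ingredients have a history. Running copies of a system from several points underlies Lie's superposition theorem [11], which corresponds to depth one. It also underlies the control of ensembles [12]. Cascade decompositions of control systems and of transitive Lie algebras appear in [13] and [14]. Lemma 4 adapts the maximal-rank argument of accessibility theory, cf. [15]. Lemma 2 is a variant of Lebesgue's covering theorem, of the kind studied in [16]. To our knowledge, the two theorems are new, as is the repeated indistinguishability argument that connects these tools to delayed estimation.

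Section II states the problem and Section III defines the observers. Section IV contains the theorems. An explicit implementation is given in Section V and examples in Section VI. Conclusions follow in Section VII, and the main proofs are in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Let $M$ be a connected real analytic manifold of dimension $n\ge1$, and consider

$$\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y(t)=x(t-D)\quad(t\ge D).\tag{1}$$

The delay $D>0$ is constant and known. Plant and observer start at $t=0$. For $t<D$ no measurement has arrived, and $y(t)$ is set to a fixed point of $M$. The input is piecewise continuous and is measured without delay, but the observer does not choose it. A pair $(x(0),u)$ is called an *experiment*. The plant is *driftless* if $f_0=0$.

Let $\mathfrak L$ be the Lie algebra generated by $f_0,\dots,f_m$. Let $\mathfrak L_0$ be the Lie algebra generated by the fields $\mathrm{ad}_{f_0}^kf_i$ with $k\ge0$ and $i\ge1$. Then $\mathfrak L=\mathfrak L_0+\mathbb Rf_0$.

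**Assumption 1.** The fields $f_i$ are analytic, and for every input the solutions of (1) exist for all positive and negative times.

**Assumption 2.** The values of $\mathfrak L$ span $T_xM$ at every $x\in M$.

### A. The rigid body as a special case

In the notation of [1], the pose $g\in SE(d)$ and the landmark measurements satisfy

$$g=\begin{bmatrix}\mathcal R&\mathcal P\\0&1\end{bmatrix},\qquad \dot g=\Xi g,\qquad \Xi=\begin{bmatrix}-S(\omega)&v\\0&0\end{bmatrix},\qquad q_i=\mathcal Rp_i-\mathcal P.\tag{2}$$

Here $S(\omega)$ is the skew-symmetric angular velocity matrix and $v$ is the linear velocity. If the known landmarks $p_i$ affinely span $\mathbb R^d$, the delayed vectors $q_i$ determine $g(t-D)$. The problem then has the form (1).

### B. Preliminaries

A *box* is a coordinate domain that is a product of open intervals. All charts are analytic.

**Definition 1.** System (1) is a *Lie cascade with $\ell$ blocks* if, on some box, there are coordinates $x=(x^1,\dots,x^\ell)$ in which

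$$\dot x^j=\sum_{a=1}^{q_j}\gamma^j_a(x^1,\dots,x^{j-1},u)\,Y^j_a(x^j),\qquad j=1,\dots,\ell.\tag{3}$$

The functions $\gamma^j_a$ are analytic and affine in $u$. For each $j$, the fields $Y^j_a$ span a finite-dimensional Lie algebra of analytic fields in the nonempty block $x^j$. The *depth* of (1) is the least such $\ell$, and is $\infty$ if there is none. □

**Remark 1.** Fields of the form (3) are closed under brackets, so every element of $\mathfrak L$ has this form. By analyticity, the depth is one exactly when $\dim\mathfrak L<\infty$. The definition involves a single chart, although its consequences below are global. □

A *word* is a finite composition of flows of the fields $f(\cdot,u)$, with constant inputs and times of either sign. Words act on any manifold to which these fields lift as complete fields, such as products, covering spaces and Grassmann bundles.

We use the orbit theorem in the following form [17, Ch. 5]. Every orbit of the words is a connected immersed analytic submanifold. Its tangent space at a point consists of the values there of the lifted elements of $\mathfrak L$. This space is also spanned by the push-forwards of the fields $f(\cdot,u)$ by words. In particular, trajectories remain in their orbits for every input.

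**Lemma 1.** An analytic map $\pi:\mathcal O'\to\mathcal O$ between orbits that commutes with all words is a locally trivial fibration. If $\mathcal O$ is simply connected, the fibers are connected. □

**Lemma 2.** Let $Q$ be a closed Euclidean ball and let $\mu:Q^{N+1}\to\mathbb R^N$ be continuous. Then some fiber of $\mu$ projects onto the whole of one of the $N+1$ factors. □

Both lemmas are proved in Appendix E.

## III. PREDICTOR OBSERVER

**Definition 2.** An *observer of order $N$* has a state $z\in\mathbb R^N$ and equations

$$\begin{aligned}\dot z&=F_k(t,z,u,y),&& t_k\le t<t_{k+1},\\ z(t_k)&=J_k\big(z(t_k^-),u(t_k),y(t_k)\big),&& k\ge1,\\ \hat x&=H(t,z,u,y)\in M.\end{aligned}\tag{4}$$

The initial state and the times $0=t_0<t_1<\cdots\to\infty$ are fixed in advance. Each $F_k$ is continuous and locally Lipschitz in $z$, and solutions exist in all experiments considered. The maps $H$ and $J_k$ are arbitrary, except that an interval of length $D$ contains at most $N$ times $t_k$ at which $J_k$ is discontinuous. All these data may depend on $D$.

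The observer *settles by time $T$* if $\hat x(t)=x(t)$ for all $t\ge T$ in every experiment. □

**Remark 2.** The class contains time-varying ODE observers, finite digital buffers and spatial discretizations of the transport PDE. Discontinuous resets are counted because they can pack several real numbers into one. Exact delay lines for $u$ or $z$ are excluded. The lower bounds below also hold if the sensor reports only a continuous function of $x(t-D)$, since (4) can compute that function from $y$. □

## IV. OBSERVER SYNTHESIS AND ITS LIMITS

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\ell$ be the depth of (1).

1. If $\ell<\infty$, there is an $N$ such that, for every $D>0$, some observer of order $N$ settles by time $\ell D$.
2. No observer of finite order settles by a time $T<\ell D$. In particular, none settles in finite time if $\ell=\infty$. This remains true if only smooth inputs with $|u|\le\bar u$ are allowed, however small $\bar u>0$ is.

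*Proof:* See Appendices A–C. □

The next theorem shows that, for kinematic models, the obstruction also applies to asymptotic and approximate estimation. Fix a Riemannian distance on $M$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let (1) be driftless and of infinite depth. There are $\varepsilon_0>0$ and finite constants $\Lambda_1,\Lambda_2,\dots$ with the following property. If

$$\bar uD>\Lambda_N,\tag{5}$$

then for every observer of order $N$ there is an experiment, with a smooth input satisfying $|u|\le\bar u$, in which

$$\limsup_{t\to\infty}\ \operatorname{dist}\big(\hat x(t),x(t)\big)\ge\varepsilon_0 .$$

The constant $\varepsilon_0$ does not depend on $N$, $D$ or $\bar u$.

*Proof:* See Appendix D. □

The two theorems combine as follows.

**Corollary 1.** Let (1) be driftless and satisfy Assumptions 1 and 2. Admit all inputs with $|u|\le\bar u$, where $\bar u>0$. The following are equivalent.

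- (a) The plant is a Lie cascade.
- (b) For some $D>0$, an observer of finite order settles in finite time.
- (c) There is an $N$ such that, for every $D>0$, some observer of order $N$ has an error tending to zero in every experiment. □

**Remark 3.** The threshold in (5) must in general depend on $N$. On a compact $M$, the covering estimator of [18] converges for any given $\bar u$ and $D$ if its order is large enough.

Indeed, the flow maps over times up to $D$ have a common Lipschitz constant $L$. There is a $K$ such that every ball of radius $\rho$ is covered by $K$ balls of radius $\rho/(2L)$. Suppose $x(kD)$ is known to lie in a ball of radius $\rho$. Start copies of the plant at the $K$ centers, and at time $(k+1)D$ keep the copy that started nearest to the received measurement. The error bound is halved in every period. □

## V. OBSERVER IMPLEMENTATION

The observer of Theorem 1 is built from a single chart, and its resets involve selections on covering spaces. When the cascade is given globally, there is an explicit observer with smooth resets.

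Suppose that $M=M_1\times\dots\times M_\ell$, that a matrix Lie group $G_j$ acts on $M_j$, and that

$$\dot x^j=A_j(x^{<j},u)\cdot x^j,\qquad x^{<j}=(x^1,\dots,x^{j-1}).$$

Here $A_j$ is smooth with values in the Lie algebra of $G_j$, which acts infinitesimally. Consider

$$\begin{aligned}&\dot{\hat x}^j=A_j(\hat x^{<j},u)\cdot\hat x^j,\qquad \dot\Gamma_j=A_j(\hat x^{<j},u)\,\Gamma_j,\\ &\hat x^j(kD)=\Gamma_j(kD^-)\cdot y^j(kD),\qquad \Gamma_j(kD)=I,\qquad k\ge1.\end{aligned}\tag{6}$$

**Proposition 1.** If all $\Gamma_j(0)=I$, then $\hat x^j(t)=x^j(t)$ for $t\ge jD$. For arbitrary $\Gamma_j(0)\in G_j$, this holds for $t\ge(j+1)D$.

*Proof:* Suppose that $\hat x^{<j}=x^{<j}$ from time $(k-1)D$ on, and that $\Gamma_j((k-1)D)=I$. Uniqueness of solutions gives $x^j(kD)=\Gamma_j(kD^-)\cdot x^j((k-1)D)$. The reset at $kD$ therefore makes $\hat x^j$ exact, and the flow and all later resets keep it exact. Induction on $j$ proves the first claim. For the second, start the induction at time $D$. ∎

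For $t\ge(\ell+1)D$, the estimate in (6) depends only on the data received during the last $(\ell+1)D$ time units. Sensor errors therefore do not accumulate.

For the rigid body (2), the observer reads

$$\dot{\hat g}=\Xi\hat g,\qquad\dot\Gamma=\Xi\Gamma,\qquad \hat g(kD)=\Gamma(kD^-)\,y(kD),\qquad\Gamma(kD)=I.$$

This is preintegration [8], synchronized with the delay. It needs neither commutativity nor a bound on $D$.

## VI. EXAMPLES: WHEELED MOBILE ROBOT AND RELATED SYSTEMS

### A. Flat and uneven terrain

Place the wheeled robot of [1] on a complete, connected, oriented analytic Riemannian surface with Gauss curvature $\kappa$. Its position and heading form a point of the unit tangent bundle, and

$$\dot x=vX(x)+\omega V(x).\tag{7}$$

The field $X$ generates the geodesic flow, and $V$ rotates the heading. With $X^\perp=[V,X]$, the structure equations are

$$[V,X^\perp]=-X,\qquad[X,X^\perp]=\kappa V.$$

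Assumptions 1 and 2 hold.

**Proposition 2.** The depth of (7) is one if $\kappa$ is constant, and is infinite otherwise.

*Proof:* If $\kappa$ is constant, then $\dim\mathfrak L=3$. Suppose that $\kappa$ is not constant and that (3) holds on a box. Write $\bar Z$ for the first block of $Z\in\mathfrak L$. The map $Z\mapsto\bar Z$ is a homomorphism into a finite-dimensional Lie algebra.

If $\bar V=0$, the structure equations give $\bar X^\perp=\bar X=0$, contrary to Assumption 2. Hence $\bar V$ is nonzero on a dense set. The identity $[\bar X,\bar X^\perp]=\kappa\bar V$ then shows that $\kappa$ depends on $x^1$ only. Consequently, $\{Z\kappa:Z\in\mathfrak L\}$ is a finite-dimensional space of functions on the box.

However, $E=\kappa V$ belongs to $\mathfrak L$, and $E\kappa=0$. Since $V^2X\kappa=-X\kappa$,

$$(\mathrm{ad}_E^{2k}X)\kappa=E^{2k}X\kappa=(-\kappa^2)^kX\kappa,\qquad k\ge0.$$

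By analyticity, $\kappa$ is nonconstant and $X\kappa\not\equiv0$ on the box. These functions are therefore linearly independent, a contradiction. ∎

On a plane or a sphere, one observer order thus serves for all delays. On any analytic terrain of nonconstant curvature, even one known exactly, the order must grow without bound with the product of input bound and delay.

### B. Trailers

Let the planar robot tow $k\ge1$ trailers with hitch angles $\alpha_j$ and lengths $L_j$. With $v_0=v$ and $\omega_0=\omega$,

$$\dot\alpha_j=\omega_{j-1}-\omega_j,\qquad\omega_j=\frac{v_{j-1}}{L_j}\sin\alpha_j,\qquad v_j=v_{j-1}\cos\alpha_j .$$

The fields $\partial_\alpha$, $\sin\alpha\,\partial_\alpha$ and $\cos\alpha\,\partial_\alpha$ generate an action of $SL(2,\mathbb R)$ on the circle. Taking the blocks $(g,\alpha_1),\alpha_2,\dots,\alpha_k$, observer (6) settles by time $kD$.

### C. Every depth occurs

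The following system extends an example in [12]:

$$\dot x_1=u_1,\qquad\dot x_j=u_j+u_j'e^{-x_{j-1}^2},\qquad j=2,\dots,n.$$

It is a Lie cascade with $n$ blocks. Its Lie algebra contains $P(x_{i-1})e^{-x_{i-1}^2}\partial_i$ for every polynomial $P$ and every $i\ge2$.

Take finitely many points that differ pairwise in each of $x_j,\dots,x_{n-1}$. By interpolation, these fields take arbitrary values there in the directions $x_{j+1},\dots,x_n$. Thus property (F) of Appendix B holds with $s=n$, and Appendix C gives the lower bound $nD$. The depth is therefore $n$.

## VII. CONCLUSIONS

For complete analytic plants with the Lie rank condition and a delayed state measurement, one integer decides whether the predictor can be made finite-dimensional and exact. The same integer gives the best settling time in units of the delay. For driftless plants, its finiteness also decides whether a fixed observer order can tolerate every delay.

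The constructions require a measurement that determines the delayed state, and no noise bound is claimed for the general observer of Appendix A. The growth rate of $\Lambda_N$ and the classification for partial measurements remain open.

## VIII. APPENDIX

### A. Proof of Theorem 1, part 1

Lift (1) to the universal cover $\tilde M$, which is a single orbit by Assumption 2. Regard the box of Definition 1 as a chart of $\tilde M$. For $0\le j\le\ell$, call a level set of $(x^1,\dots,x^j)$ a *$j$-plaque*. Let $\Delta_j$ be the distribution tangent to the $j$-plaques.

*Step 1: The plaques extend to invariant foliations.* By (3), the fields $f_i$ preserve $\Delta_j$. Their lifts to the Grassmann bundle of $T\tilde M$ are therefore tangent to the graph of $\Delta_j$ over the box. By Assumption 2, this graph is an open part of an $n$-dimensional orbit.

By Lemma 1, that orbit fibers over $\tilde M$ with connected zero-dimensional fibers. It is thus the graph of an analytic distribution on all of $\tilde M$, again denoted by $\Delta_j$, which is invariant under words. This distribution is involutive on the box, hence everywhere. Let $\mathcal F_j$ be its foliation. The only leaf of $\mathcal F_0$ is $\tilde M$, and the leaves of $\mathcal F_\ell$ are points.

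*Step 2: Finitely many test points determine the next leaf.* Fix $j\ge1$ and a $(j-1)$-plaque. By Remark 1, the first $j$ blocks of the elements of $\mathfrak L$, restricted to this plaque, form a finite-dimensional space. Choose a nonempty finite tuple $\boldsymbol\xi$ in the plaque at which evaluation is injective on this space.

A field $Z\in\mathfrak L$ that vanishes at $\boldsymbol\xi$ takes values in $\Delta_j$ along the plaque. By analyticity,

$$Z(\boldsymbol\xi)=0\ \Longrightarrow\ Z\in\Delta_j\text{ along the whole }\mathcal F_{j-1}\text{-leaf containing }\boldsymbol\xi.\tag{8}$$

Let $\mathcal N_j$ be the universal cover of the orbit of $\boldsymbol\xi$, and let $o\in\mathcal N_j$ lie over $\boldsymbol\xi$. The system lifts to $\mathcal N_j$, which is a single orbit. Each $\zeta\in\mathcal N_j$ lies over a tuple contained in one leaf $L(\zeta)$ of $\mathcal F_{j-1}$. Every leaf arises in this way, because words act transitively on $\tilde M$.

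Take $\zeta^0\in\mathcal N_j$ and $\tilde y\in L(\zeta^0)$. Let $\mathcal O$ be the orbit of $(\zeta^0,\tilde y)$ in $\mathcal N_j\times\tilde M$. We claim that

$$\text{each set }\ \mathcal O_\zeta=\{x':(\zeta,x')\in\mathcal O\}\ \text{ lies in one leaf of }\mathcal F_j.\tag{9}$$

Words permute these sets transitively and preserve the foliations, so it suffices to take $\zeta=o$. Words also preserve the relation $x'\in L(\zeta)$, so $\mathcal O_o\subset L(o)$. By Lemma 1, $\mathcal O_o$ is a connected immersed submanifold. Its tangent space at $x'$ is

$$\{Z(x'):Z\in\mathfrak L,\ Z(\boldsymbol\xi)=0\},$$

which lies in $\Delta_j$ by (8). This proves (9).

*Step 3: The observer.* At time $(j-1)D$, the observer holds a point $\zeta^0\in\mathcal N_j$ such that $L(\zeta^0)$ contains a lift of $x((j-1)D)$. For $j=1$, any point will do. During the next delay interval, it stores $\zeta^0$ and integrates the lifted system on $\mathcal N_j$ from $\zeta^0$. Call the endpoint $\zeta$.

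At time $jD$ it receives $x((j-1)D)$. It selects a lift $\tilde y\in L(\zeta^0)$ of this point, and then a point $x'$ of the corresponding set $\mathcal O_\zeta$. The lift of the true trajectory that starts at $\tilde y$ also ends in $\mathcal O_\zeta$. By (9), the $\mathcal F_j$-leaf through $x'$ contains a lift of $x(jD)$.

If $j<\ell$, the observer selects a new $\zeta^0\in\mathcal N_{j+1}$ for which $L(\zeta^0)$ is this leaf. If $j=\ell$, then $x'$ is a lift of $x(\ell D)$, and a copy of (1) started at its projection is exact from then on.

Each selection is a function of $(\zeta^0,\zeta,y)$ alone, and one reset occurs per delay interval. Embed $M$ and the $\mathcal N_j$ as closed submanifolds of Euclidean spaces, and extend their vector fields smoothly. This puts the observer in the form (4), with an order independent of $D$. ∎

### B. Adapted coordinates

The lower bounds rest on an alternative. Each group of coordinates splits into a Lie block and a remainder along which arbitrarily many states can be moved independently.

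**Definition 3.** Let $(b,c,w)$ be coordinates on a box, where any of the three groups may be empty. The group $w$ is *free over* $b$ if the following holds for every $K\ge1$. There is an analytic function $\sigma_K\not\equiv0$ on the set of $K$-tuples of points with a common value of $b$. Whenever $\sigma_K(\xi_1,\dots,\xi_K)\neq0$ and $p_1,\dots,p_K$ are vectors in the $w$-directions, some $Z\in\mathfrak L_0$ satisfies $Z(\xi_k)=p_k$ for all $k$. □

By analyticity, this property passes to smaller boxes. It also survives changes of coordinates that preserve $b$ and the $w$-directions.

**Lemma 3.** Let $(b,e)$ be coordinates on a box in which the $b$-components of all fields of $\mathfrak L$ depend only on $b$. On a smaller box, $e$ can be replaced by coordinates $(c,w)$ such that:

- $c$ obeys an equation of the form (3), with coefficients depending on $(b,u)$;
- $w$ is free over $b$.

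Either $c$ or $w$ may be empty.

*Proof:* Let $\mathcal K\subset\mathcal M$ be the fields of fractions of the analytic functions of $b$ and of $(b,e)$, respectively. Let $\mathcal A\subset\mathcal M^n$ be the $\mathcal K$-span of $\mathfrak L$. It is closed under brackets, because its elements map $\mathcal K$ into itself.

Call a $\mathcal K$-subspace of $\mathcal A$ *large* if it has finite codimension. Finite intersections of large subspaces are large. Choose a large subspace whose $\mathcal M$-span $\Delta$ has the least possible dimension $r$, and put $\mathcal I=\mathcal A\cap\Delta$. Then $\mathcal I$ is large, and minimality gives

$$\text{every large subspace contained in }\mathcal I\text{ spans }\Delta\text{ over }\mathcal M.\tag{10}$$

The fields with zero $b$-component form a large subspace. By (10), all of $\Delta$ has zero $b$-component.

*Step 1: Invariance.* For $X\in\mathcal A$, the map $Z\mapsto[X,Z]\bmod\Delta$ is $\mathcal M$-linear on $\Delta$. It sends $\mathcal I$ into $\mathcal A/\mathcal I$, which has finite dimension over $\mathcal K$. It therefore vanishes on a large subspace of $\mathcal I$, and hence on $\Delta$ by (10). Thus $[\mathcal A,\Delta]\subset\Delta$. Since $\Delta$ is spanned by elements of $\mathcal A$, it is involutive.

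On a smaller open set, $\Delta$ is a regular distribution. The Frobenius theorem gives coordinates $(b,c,w)$ there in which $\Delta$ consists of the $w$-directions. By invariance, the $(b,c)$-part $\bar X$ of each $X\in\mathfrak L$ is independent of $w$.

*Step 2: Freeness.* Work on the original box. We construct $Kr$ fields in $\mathcal I$, each a combination of elements of $\mathfrak L_0$ with coefficients analytic in $b$. Their values at some $K$-tuple with common $b$ will be independent in $\mathbb R^{nK}$.

Suppose this has been done at $(b^*,e_1),\dots,(b^*,e_K)$, starting with $K=0$. The map $Z\mapsto(Z(\cdot,e_k))_{k\le K}$ is $\mathcal K$-linear from $\mathcal A$ to $\mathcal K^{nK}$, so its kernel is large. The $\mathcal K$-span of $\mathfrak L_0$ is also large. By (10), the intersection of these two subspaces with $\mathcal I$ contains $r$ fields independent over $\mathcal M$.

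Clear their denominators. Their values are then independent at some point $(b,e_{K+1})$ with $b$ as close to $b^*$ as desired. They vanish at $(b,e_1),\dots,(b,e_K)$, where the earlier fields remain independent. This completes the induction.

Let $\sigma_K$ be the Gram determinant of the $Kr$ resulting vectors. At a tuple in the smaller box with $\sigma_K\ne0$, these vectors span all $K$-tuples of $w$-directions. For fixed $b$, each constructed field agrees with an element of $\mathfrak L_0$. Hence $w$ is free over $b$.

*Step 3: The Lie block.* Choose $X_1,\dots,X_q\in\mathfrak L$ whose classes form a basis of $\mathcal A/\mathcal I$. Let $\mathcal B$ consist of the combinations of the $\bar X_a$ with coefficients analytic in $b$. Shrink the box to avoid the zeros of finitely many denominators, so that $\mathcal B$ contains all $\bar f_i$ and all $[\bar X_a,\bar X_{a'}]$. Then $\mathcal B$ is closed under brackets and contains $\bar X$ for every $X\in\mathfrak L$.

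By Assumption 2, after further shrinking, $\mathcal B$ contains fields $E_1,\dots,E_\nu$ with $b$-components $\partial/\partial b_1,\dots,\partial/\partial b_\nu$, where $\nu=\dim b$. Let $\mathcal B_b$ be the finite-dimensional real space of restrictions of $\mathcal B$ to the fiber over $b$.

The local flow of $E_i$ maps fibers to fibers and carries the spaces $\mathcal B_b$ onto one another. Indeed, $[E_i,\bar X_a]=\sum_{a'}m_{aa'}(b)\bar X_{a'}$. The pull-backs of the $\bar X_a$ by the flow therefore solve a linear ODE whose coefficients are constant on each fiber.

Center the coordinates at zero, and redefine $c$ through the local parametrization

$$(b,c)\mapsto e^{b_1E_1}\circ\dots\circ e^{b_\nu E_\nu}(0,c).$$

In the new coordinates, the restriction of $\partial/\partial b_i$ to a fiber belongs to $\mathcal B_b$, since it is a push-forward of $E_i$ by these flows. Moreover, the elements of $\mathcal B_b$ tangent to the fiber form one space $\mathfrak g$ of fields in $c$, independent of $b$. This space is a finite-dimensional Lie algebra, because $\mathcal B$ is closed under brackets.

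Subtracting from $\bar f_i$ its $b$-component shows that its $c$-component lies in $\mathfrak g$ for each $b$. Its coefficients in a basis of $\mathfrak g$ are analytic in $b$, since they are determined linearly by its values at finitely many points $c$. This is the form (3). ∎

Apply Lemma 3 first with $b$ empty. As long as both $c$ and $w$ are nonempty, apply it again with $(b,c)$ in place of $b$ and $w$ in place of $e$. The process stops after at most $n$ steps. It yields a box with coordinates $(x^1,\dots,x^s,w)$, where $s\ge0$ and the nonempty blocks $x^j$ satisfy (3). There are two cases:

- $w$ is empty, and then $s\ge\ell$;
- $w$ is nonempty and free over $(x^1,\dots,x^s)$.

From now on, a *$j$-plaque* is a level set of $(x^1,\dots,x^{\min(j,s)})$ in this box, and $\Delta_j\subset\mathbb R^n$ is its space of directions. The construction gives the following property.

**(F)** For all $j,K\ge1$, there is an analytic function $\sigma_{j,K}\not\equiv0$ on the $K$-tuples lying in a common $(j-1)$-plaque. At a tuple where it is nonzero, elements of $\mathfrak L_0$ take arbitrary prescribed values in $\Delta_j$.

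Such a tuple is called *$j$-good*. For $j>s$ we take $\sigma_{j,K}=\sigma_{s+1,K}$.

To remove the drift, let $\varphi_t$ be the flow of $f_0$ and put $\xi(t)=\varphi_{-t}(x(t))$. Then

$$\dot\xi=\sum_{i=1}^m u_i\,g_i(t,\xi),\qquad g_i(t,\cdot)=\varphi_t^*f_i,\qquad\partial_t^kg_i(0,\cdot)=\mathrm{ad}^k_{f_0}f_i.\tag{11}$$

The $g_i$ are analytic in $t\in\mathbb R$, so they inherit the triangular form of $\mathfrak L$. Under a common input, points of a common plaque therefore remain in a common plaque while they stay in the box.

**Lemma 4.** Let $(\xi_1,\dots,\xi_K)$ be $j$-good, let $I$ be a bounded open time interval, and let $\eta>0$. There are points $\bar\xi_k$, a closed ball $Q\subset\Delta_j$ of positive radius about zero, and inputs $v_p$, $p\in Q^K$, with the following properties.

- Each $v_p$ is smooth, has compact support in $I$, and satisfies $|v_p|<\eta$.
- The map $p\mapsto v_p$ is continuous in the supremum norm.
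- Under (11), $v_p$ steers $\xi_k$ to $\bar\xi_k+p_k$ for every $k$.

The trajectories can be kept in prescribed neighborhoods of the $\xi_k$.

*Proof:* Decrease $\eta$ so that all inputs bounded by $\eta$ keep the tuple in these neighborhoods and keep it $j$-good.

Consider affine families $u^0+\sum_{a=1}^\rho\lambda_au^a$, with $\lambda$ near zero, of smooth inputs compactly supported in $I$ and of norm less than $\eta$. Require that the map from $\lambda$ to the final tuple be an embedding. The case $\rho=0$ is allowed. Choose a family with maximal $\rho$, and let $\Sigma$ be its image. All its inputs vanish after some $t_*\in I$.

Let $G_i$ denote $g_i$ acting on each point of the tuple. Suppose $G_i(t,q)\notin T_q\Sigma$ for some $q\in\Sigma$ and some $t\in I$ with $t>t_*$. Add to the $i$th input a multiple of a narrow bump $\chi$ at $t$. The derivative of the final tuple in the new parameter is $\int\chi(t')G_i(t',q)\,dt'$, which lies outside $T_q\Sigma$. Recentering at $q$ gives an embedding of dimension $\rho+1$, a contradiction.

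Hence $G_i(t,q)\in T_q\Sigma$ on an interval of times, and for all $t$ by analyticity. Differentiating at $t=0$ and taking brackets shows that all of $\mathfrak L_0$ is tangent to $\Sigma$. By (F), every constant vector in $\Delta_j^K$ is tangent to $\Sigma$ everywhere. Therefore $\Sigma$ contains a set $\prod_k(\bar\xi_k+Q)$. Inverting the embedding on this set gives $v_p$. ∎

### C. Proof of Theorem 1, part 2

Fix an observer of order $N$, and put $K=N+1$.

For $0\le\tau\le\tau'<\tau+D$, a *$(\tau,\tau')$-family* is a set of experiments on $[0,\tau']$ such that:

- their inputs are smooth and vanish near $\tau'$;
- their trajectories agree on $[0,\tau)$;
- their observer states agree at time $\tau'$.

Any set of initial states is a $(0,0)$-family. If all members of a family are continued by a common input, the observer receives identical data on $[\tau',\tau+D)$. Its states and estimates therefore agree throughout that interval.

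**Lemma 5.** Take $K$ members of a $(\tau,\tau')$-family. Let $[\theta,\theta']\subset[\tau',\tau+D)$, with no discontinuous reset in $(\theta,\theta']$. Continue the members by a common smooth input compactly supported in $(\tau',\theta)$. Then apply smooth inputs $v_p$, compactly supported in $(\theta,\theta')$ and continuous in $p\in Q^K$. Suppose that the $k$th member ends at $\xi(\theta')=\bar\xi_k+p_k$.

Then, for some $k$, there is a $(\theta,\theta')$-family of such continuations of the $k$th member whose values $\xi(\theta')$ fill $\bar\xi_k+Q$.

*Proof:* The state $z(\theta)$ and the signal $y$ on $[\theta,\theta']$ depend neither on the member nor on $p$. Hence $z(\theta')=\mu(p)$ for a single map $\mu:Q^K\to\mathbb R^N$. This map is continuous, by continuous dependence of solutions and continuity of the intervening resets. By Lemma 2, some fiber of $\mu$ projects onto the $k$th factor for some $k$. Continue the $k$th member by the inputs $v_p$ with $p$ in that fiber. ∎

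Let $\Omega$ be the set of points of the box whose $(j-1)$-plaque contains a $j$-good $K$-tuple for every $j$. Only finitely many conditions are involved, so $\Omega$ is open and dense. By analyticity, the $j$-good tuples are dense among the tuples of each such plaque.

Fix $0<\delta<D/2$. We construct $(\tau_j,\tau_j')$-families, with inputs bounded by $\bar u$, such that:

- $\tau_j\ge j(D-\delta)$;
- the values $\xi(\tau_j')$ cover a nonempty relatively open subset $P_j\subset\Omega$ of a $j$-plaque.

For $j=0$, take $\tau_0=\tau_0'=0$ and $P_0=\Omega$.

Given the family with index $j-1$, choose a $j$-good tuple in $P_{j-1}$ and members that realize it. Choose a nondegenerate interval without resets,

$$[\tau_j,\tau_j']\subset(\tau_{j-1}+D-\delta,\ \tau_{j-1}+D).$$

It lies after $\tau_{j-1}'$ because $\delta<D/2$. Apply zero input until $\tau_j$, which leaves $\xi$ unchanged. Then use Lemma 4, with trajectories kept in $\Omega$, followed by Lemma 5. This gives the family with index $j$.

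If $\Delta_j\ne0$, this family contains members with different states. Continue them by zero input. Their states remain different, while their estimates agree on $[\tau_j',\tau_j+D)$. Any settling time $T$ must therefore satisfy

$$T\ge\tau_j+D\ge(j+1)D-j\delta .$$

Since $\delta$ is arbitrary, $T\ge(j+1)D$.

If $w$ is empty, take $j=s-1$ to obtain $T\ge sD\ge\ell D$. If $w$ is nonempty, every $j$ is allowed, and no finite $T$ exists. ∎

Together with part 1, this also shows that the iteration of Lemma 3 finds the depth. It equals $s$ if $w$ is empty, and is infinite otherwise.

### D. Proof of Theorem 2

The sets $P_j$ of Appendix C may shrink. Without drift, we can instead return to the same finite collection of sets indefinitely.

Here $\xi=x$, and $w$ is nonempty because the depth is infinite. Call a tuple *good* if it is $(s+1)$-good. By Baire's theorem, there is an $s$-plaque $W$ on which none of the functions $\sigma_{s+1,K}$, $K\ge1$, vanishes identically. Below, openness is relative to $W$ or to its powers.

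Call two tuples *equivalent* if a smooth input of compact support steers one to the other. This is an equivalence relation, since the reversed input $-u(-t)$ undoes $u$.

*Step 1: Local steering.* For a good tuple in $W$, the inputs of Lemma 4 can be modified so that $\bar\xi_k=\xi_k$. Let $\Psi$ be the flow map of $v_0$. It maps a neighborhood of $\xi_k$ in $W$ into the plaque of $\bar\xi_k$. For $p_k$ in a smaller ball, put

$$p_k'=\Psi(\xi_k+p_k)-\bar\xi_k .$$

Then $v_{p'}$, followed by the reverse of $v_0$, steers each $\xi_k$ to $\xi_k+p_k$.

In particular, a good tuple is equivalent to all nearby tuples in $W^K$. Each connected set of good tuples thus lies in one equivalence class.

*Step 2: One class contains arbitrarily small tuples.* Let $V\subset W$ be nonempty and open, and let $K\ge1$. We claim that there are a nonempty open $V'\subset V$ and a set $\mathcal C$ of mutually equivalent good tuples such that

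$$\mathcal C\cap P^K\neq\emptyset\quad\text{for every nonempty open }P\subset V'.\tag{12}$$

Take a closed cube $B\subset V$. The good tuples of $B^K$ form a relatively compact semianalytic set, and such a set has finitely many connected components [19, Cor. 2.7]. It is dense in $B^K$, so the closures of its components cover the diagonal $\{(x,\dots,x):x\in B\}$. One of these closures contains the diagonal over a nonempty open set $V'$. The corresponding component is the required $\mathcal C$.

*Step 3: A finite list of maneuvers.* Apply Step 2 with $K=2$ and $V=W$, obtaining $V_2$ and $\mathcal C_2$. Fix $(x^+,x^-)\in\mathcal C_2$. These points are distinct, because the pair is good. Define

$$\varepsilon_0=\tfrac14\operatorname{dist}(x^+,x^-).$$

This choice does not involve $N$.

Now apply Step 2 with $K=N+1$ and $V=V_2$, obtaining $V'$ and $\mathcal C$. Fix $\boldsymbol\xi^*\in\mathcal C\cap(V')^K$. Step 1 gives inputs $v_p$, $p\in Q^K$, that steer $\xi_k^*$ to $\xi_k^*+p_k$. Shrink $Q$ so that each $P_k:=\xi_k^*+Q$ lies in $V'$.

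By (12) for $\mathcal C_2$, an input $u_k^0$ steers two interior points of $P_k$ to $x^+$ and $x^-$. It therefore steers nonempty open sets $P_k^\pm\subset P_k$ to within $\varepsilon_0$ of $x^\pm$. By (12) for $\mathcal C$, inputs $u_k^\pm$ steer some $K$-tuple in $P_k^\pm$ to $\boldsymbol\xi^*$.

Rescale time so that all the inputs $u_k^0$, $u_k^\pm$ and $v_p$ are supported in $(0,1)$. They have a common bound $\Lambda$, which depends only on the plant and on $N$. After a further rescaling, each can be executed with $|u|\le\bar u$ in a time slot of length $h=\Lambda/\bar u$. Put

$$\Lambda_N=(N+5)\Lambda .$$

Condition (5) then reads $(N+5)h<D$.

*Step 4: Defeating the observer.* Suppose we have a $(\tau,\tau')$-family with $\tau'-\tau\le h$ whose states fill some $P_k$. Initially, take the $(0,0)$-family $P_1$. Perform the following cycle.

1. Apply $u_k^0$. At the end of this slot all members have the same estimate. It is at distance at least $2\varepsilon_0$ from one of $x^\pm$, say $x^+$. Every member that came from $P_k^+$ has error at least $\varepsilon_0$ at this time.
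2. Apply the reverse of $u_k^0$, and then $u_k^+$. Now $K$ members that came from $P_k^+$ occupy the tuple $\boldsymbol\xi^*$.
3. Among the next $N+1$ slots, one slot $(\theta,\theta']$ contains no discontinuous reset. Wait for it with zero input, and apply Lemma 5 there with the inputs $v_p$.

All these steps finish by time $\tau+(N+5)h<\tau+D$, as required. The result is a $(\theta,\theta')$-family whose states again fill one of the sets $P_k$. Its members share their initial state and their input up to time $\theta$. This common history includes a time in the current cycle at which the error is at least $\varepsilon_0$.

Repeat the cycle indefinitely. Each common history extends the previous one by at least $4h$. The histories therefore define a single experiment on $[0,\infty)$, with a smooth input bounded by $\bar u$. Its error is at least $\varepsilon_0$ once in every cycle. ∎

### E. Proofs of Lemmas 1 and 2

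*Proof of Lemma 1:* Fix $o\in\mathcal O$. Choose push-forwards $Z_1,\dots,Z_d$ of fields $f(\cdot,u)$ by words whose values form a basis of $T_o\mathcal O$. The maps $\Phi_\lambda=e^{\lambda_1Z_1}\circ\dots\circ e^{\lambda_dZ_d}$ are words, and $\lambda\mapsto\Phi_\lambda o$ parametrizes a neighborhood of $o$.

The map $(\lambda,q)\mapsto\Phi_\lambda q$, with $q\in\pi^{-1}(o)$, trivializes $\pi$ over this neighborhood. Its inverse reads $\lambda$ from the base point and applies $\Phi_\lambda^{-1}$. The last assertion follows from the homotopy exact sequence, since $\mathcal O'$ is connected. ∎

*Proof of Lemma 2:* Suppose the assertion fails. For each $z\in\mathbb R^N$ and each $k$, there is then an $a\in Q$ such that $z$ lies outside the compact set $\mu(\{p:p_k=a\})$. The same $a$ works for all points near $z$.

By compactness, there is an $h>0$ with the following property. For every closed cube $A$ of side at most $h$ that meets the image of $\mu$, and for every $k$, there is a point $a_k(A)\in Q$ such that

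$$p_k=a_k(A)\ \Longrightarrow\ \mu(p)\notin A.\tag{13}$$

For $k=1,\dots,N+1$, take the cubical grid of side $h$ shifted by $kh/(N+1)$ in every coordinate. Shrink its cubes by a margin $h/(3N+3)$, and call the resulting family of disjoint closed cubes $\mathcal G_k$. Each coordinate of a point falls in the margins of at most one grid. There are only $N$ coordinates, so the $N+1$ families together cover $\mathbb R^N$.

By Tietze's theorem, there is a continuous map $\psi_k:\mathbb R^N\to Q$ equal to $a_k(A)$ on each $A\in\mathcal G_k$ that meets the image of $\mu$. By Brouwer's theorem, the map $p\mapsto(\psi_k(\mu(p)))_k$ has a fixed point $p$. The point $\mu(p)$ lies in some $A\in\mathcal G_k$, and then $p_k=a_k(A)$. This contradicts (13). ∎
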